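\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[Global attraction in an exponential associative memory]
{On the exact capacity and global attraction of an associative memory with exponential interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 82C32, 60K35, Secondary: 68T05, 92B20}
\keywords{Associative memory, Hopfield model, basins of attraction, spurious states, entropy inequalities}

\begin{abstract}
In \cite{DHLUV} Demircigil, Heusel, L\"owe, Upgang and Vermet show that the Hopfield model with interaction function $e^x$ stores exponentially many random patterns and repairs random errors in them. We prove that the attraction is global up to a sharp threshold. With $N$ neurons, $e^{\alpha N}$ patterns and $\alpha<\tanh 1-\log\cosh 1=0.3278\ldots$, the patterns are the only fixed points, and the dynamics reaches one of them from every initial configuration in $O(N\log N)$ random updates. Above this value there are $2^{N-o(N)}$ spurious fixed points. We also find the exact capacity exponents for worst-case and for random errors, both for one pattern and for all patterns. In the setting of \cite{DHLUV} we determine the capacity up to a constant factor.
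\end{abstract}

\maketitle

\section{Introduction}

An associative memory is a network of neurons whose dynamics recovers stored data from corrupted input. In Hopfield's model \cite{Hop} the data are $M$ patterns $\xi^1,\dots,\xi^M\in\{-1,+1\}^N$, and the $N$ neurons interact in pairs. We assume throughout that the patterns are independent and uniformly distributed. The model then stores of order $N/\log N$ patterns exactly \cite{MPRV}, and of order $N$ if small errors are accepted \cite{New}. Even with few patterns it also has fixed points that are mixtures of several patterns \cite{AGS}. We call a fixed point \emph{spurious} if it is not a pattern.

Krotov and Hopfield \cite{KH} raised the capacity by introducing an interaction function $F$ and the rule
\begin{equation}\label{dyn}
T_i(\s)=\sgn\sum_{\mu=1}^M\Bigl[F\Bigl(\xi_i^\mu+\sum_{j\ne i}\xi_j^\mu\s_j\Bigr)-F\Bigl(-\xi_i^\mu+\sum_{j\ne i}\xi_j^\mu\s_j\Bigr)\Bigr].
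\end{equation}
Here $\sgn 0=0$, and we write $T=(T_i)_{i\le N}$. An \emph{update} of neuron $i$ replaces $\s_i$ by $T_i(\s)$ unless $T_i(\s)=0$. A \emph{fixed point} is a configuration that no update changes. We study $F(x)=e^{\beta x}$ with $\beta>0$.

Let $d$ be the Hamming distance, with balls $B(\s,\cdot)$ and spheres $S(\s,\cdot)$. For an error rate $\varrho$ put $R=\lfloor\varrho N\rfloor$. Given the patterns, let the inputs $\wt\xi^\mu$ be independent and uniform on $S(\xi^\mu,R)$. Set
\[
I(x)=\tfrac12\bigl((1+x)\log(1+x)+(1-x)\log(1-x)\bigr).
\]
We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''. Our starting point is the following result.

\begin{theorem}[{\cite[Theorem 1.3]{DHLUV}}]\label{old}
Let $\beta=1$, $0\le\varrho<1/2$ and $0<\alpha<I(1-2\varrho)/2$. With $M=e^{\alpha N}+1$ patterns, w.h.p.\ $T(\wt\xi^\mu)=\xi^\mu$ for all $\mu$.
\end{theorem}

Exponential interactions go back to Chiueh and Goodman \cite{CG}. Their rule keeps the term $j=i$ in the overlaps, and they found that its capacity meets the sphere-packing bound of Chou \cite{Chou}. A continuous version was introduced in \cite{Ram}. Lucibello and M\'ezard \cite{LM} analysed that version through the random energy model, distinguishing the retrieval of a typical pattern from that of all patterns. For binary neurons, a Gaussian approximation of the noise predicts that a given pattern is stable up to $\alpha=2\beta-\log\cosh2\beta$; see \cite{AABS}, and \cite{CZKP} for a sequence memory with $\beta=1$. Worst-case errors are considered for polynomial $F$ in \cite{Gai}.

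Theorem \ref{old} is a sufficient condition that concerns one random input per pattern. Three questions remain. What is the exact capacity? What happens if the errors are chosen by an adversary? And where does the dynamics go from an arbitrary configuration? To answer them, define for $x\in[0,1]$
\[
I_\beta(x)=\max_{0\le t\le2\beta}(tx-\log\cosh t)=
\begin{cases}I(x),&x\le\tanh2\beta,\\ 2\beta x-\log\cosh2\beta,&x>\tanh2\beta.\end{cases}
\]
This function is continuous and strictly increasing, and $I_\beta(x)<I(x)$ for $x>\tanh 2\beta$. We begin with random errors.

\begin{theorem}\label{random}
Let $0<\varrho<1/2$.
\begin{enumerate}
\item Let $\beta>0$ and $M=\lfloor e^{\alpha N}\rfloor$ with $0<\alpha<\log2$. Then $\P(T(\wt\xi^1)=\xi^1)$ tends to $1$ if $\alpha<I_\beta(1-2\varrho)$, and to $0$ if $\alpha>I_\beta(1-2\varrho)$.
\item Let $\beta\ge1$ and
\[
M_*=2^{N/2}\binom NR^{-1/2}\asymp N^{1/4}e^{NI(1-2\varrho)/2}.
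\]
Then $\P(\forall\mu:T(\wt\xi^\mu)=\xi^\mu)$ tends to $1$ if $M/M_*\to0$. It tends to $0$ if $M/M_*\to\infty$, even when $T$ is replaced by any other map depending on the patterns.
\end{enumerate}
\end{theorem}

For worst-case errors, call $\xi^\mu$ \emph{attractive} if $T(\s)=\xi^\mu$ for every $\s\in B(\xi^\mu,R)$. Call it \emph{defective} if this ball contains a configuration from which no sequence of updates leads to $\xi^\mu$.

\begin{theorem}\label{worst}
Let $\beta>0$, $0<\varrho<1/4$ and $M=\lfloor e^{\alpha N}\rfloor$ with $0<\alpha<\log2$. Put
\[
\alpha_1=\min\{I_\beta(1-2\varrho),\,I(1-4\varrho)\},\qquad
\alpha_2=\min\{I_\beta(1-2\varrho),\,\tfrac12I(1-4\varrho)\}.
\]
\begin{enumerate}
\item W.h.p.\ $\xi^1$ is attractive if $\alpha<\alpha_1$, and defective if $\alpha>\alpha_1$.
\item W.h.p.\ all patterns are attractive if $\alpha<\alpha_2$, and some pattern is defective if $\alpha>\alpha_2$.
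\end{enumerate}
\end{theorem}

Our main result removes every restriction on the initial configuration.

\begin{theorem}\label{global}
Let $\beta\ge1$ and $M=\lfloor e^{\alpha N}\rfloor$ with $0<\alpha<\log2$.
\begin{enumerate}
\item If $\alpha<I(\tanh\beta)$, then w.h.p.\ there is no spurious fixed point. Moreover, there is $c>0$ such that w.h.p.\ the patterns have the following property. From every initial configuration, if the neurons to be updated are chosen independently and uniformly, the probability that no pattern is reached within $t$ updates is at most $c^{-1}Ne^{-ct/N}$.
\item If $\alpha>I(\tanh\beta)$, then for every $\eta>0$ there are w.h.p.\ at least $2^Ne^{-\eta N}$ spurious fixed points.
\end{enumerate}
\end{theorem}

\begin{rem}
Let $\beta=1$. Theorem \ref{old} follows from Theorem \ref{random}(2) if $\varrho>0$, and from Theorem \ref{worst}(2) with a small radius if $\varrho=0$. For a given pattern, Theorem \ref{random}(1) doubles its exponent as soon as $\varrho\ge(1+e^4)^{-1}\approx0.018$.

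The threshold $I(\tanh1)=0.3278\ldots$ lies just below the largest exponent $\frac12\log2=0.3465\ldots$ of Theorem \ref{old}. Below this threshold the fixed points are therefore exactly the patterns. By \eqref{flip} below, every schedule that updates each neuron infinitely often then ends in a pattern. The order $N\log N$ for random updates is optimal, since each wrong neuron near an attractive pattern has to be selected at least once.
\end{rem}

\begin{rem}
The positive half of Theorem \ref{random}(1) is a counterpart for \eqref{dyn} of the result of \cite{CG}, and $I_\beta(1)$ is the value predicted in \cite{AABS,CZKP}. The converse for $\alpha>I(1-2\varrho)$ is the sphere-packing argument, cf.\ \cite{Chou}. The exponents $I(1-4\varrho)$ and $I(1-4\varrho)/2$ are those of the distances in a random code \cite{BF}. To our knowledge, the remaining parts of Theorem \ref{random} and Theorems \ref{worst} and \ref{global} are new.

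We leave two questions open. For $I_\beta(1-2\varrho)<\alpha\le I(1-2\varrho)$ we show that one application of $T$ fails on a random input, but not that repeated updates do. We also do not determine the threshold for spurious fixed points when $\beta<1$.
\end{rem}

The next section contains the proofs of Theorems \ref{random}, \ref{worst} and \ref{global}, in this order.

\section{Proofs}

Put
\[
r=e^{-2\beta},\qquad q=\frac r{1+r},\qquad q_2=\frac{r^2}{1+r^2},
\]
so that $1-2q=\tanh\beta$ and $1-2q_2=\tanh2\beta$. Let $H$ denote Shannon entropy and $h(x)=\log2-I(1-2x)$ the binary entropy. Write $d_\mu=d_\mu(\s)=d(\s,\xi^\mu)$, and let $d^i_\mu$ be the same distance with coordinate $i$ omitted. Then $T_i=\sgn f_i$, where
\[
f_i(\s)=\sum_\mu\xi_i^\mu\,r^{d_\mu^i}.
\]
Patterns are counted with multiplicity. The letter $c$ denotes positive constants that may change from line to line, and $N$ is large. For fixed $\s$ and $0<x\le1/2$ we use the standard estimates \cite{DZ}
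\begin{equation}\label{ld}
\P(d_\mu\le xN)\le e^{-NI(1-2x)},\qquad \P(d_\mu=l)=e^{-NI(1-2x)+o(N)}\quad\text{if } l/N\to x.
\end{equation}

We first control the distant patterns for all configurations at once.

\begin{lemma}\label{unif}
Let $M\le e^{\alpha N}$ and $0<x<1/2$.
\begin{enumerate}
\item If $\alpha<I(1-2x)$, there is $K$ such that w.h.p.\ every ball of radius $xN$ contains at most $K$ patterns.
\item If $\alpha<I_\beta(1-2x)$ and $x'>x$, then w.h.p., for all $\s$ and $i$,
\[
\Bigl|\sum_{\mu:\,d^i_\mu>x'N}\xi_i^\mu r^{d^i_\mu}\Bigr|\le e^{-cN}r^{xN}.
\]
\item If $\alpha<I(1-2q)$ and $\eps>0$ is small enough, then w.h.p., for all $\s$,
\[
\sum_{\mu:\,d_\mu>(q+2\eps)N}r^{d_\mu}\le e^{-cN}r^{(q+\eps)N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{ld} the probability of failure is at most $2^N(Me^{-NI(1-2x)})^{K}$, which tends to $0$ for large $K$.

(2) Fix $\s$ and $i$. The summands are independent, and they are centred because $d^i_\mu$ is independent of $\xi^\mu_i$. For $0\le t\le2\beta$,
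\[
\E\bigl[r^{2(d^i_\mu-xN)};\,d^i_\mu>xN\bigr]\le\E e^{-2t(d^i_\mu-xN)}\le2e^{-N(t(1-2x)-\log\cosh t)}.
\]
Optimise over $t$ and divide the sum by $r^{xN}$. For small $c$, each summand is then at most $e^{-3cN}$ in absolute value, and the total variance is at most $2Me^{-NI_\beta(1-2x)}\le e^{-3cN}$. By Bernstein's inequality the bound fails with probability at most $2\exp(-e^{cN}/3)$. Now sum over the $N2^N$ choices of $(\s,i)$.

(3) We have $\E r^{d_\mu}=(\frac{1+r}2)^N=r^{qN}e^{-NI(1-2q)}$. Take $2\beta\eps<I(1-2q)-\alpha$ and divide the sum by $r^{(q+\eps)N}$. For small $c$, the summands lie in $[0,e^{-3cN}]$ and their means add up to at most $e^{-3cN}$. Conclude as in (2).
\end{proof}

It follows that the network finds the nearest pattern whenever that pattern leads by a bounded number of bits.

\begin{lemma}\label{decode}
Let $0<\varrho<1/2$ and $M\le e^{\alpha N}$ with $\alpha<I_\beta(1-2\varrho)$. There is an integer $C\ge1$ such that w.h.p., for all $\s$ and $\mu$, the conditions
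\[
d_\mu(\s)\le R,\qquad d_\nu(\s)\ge d_\mu(\s)+C\quad\text{for all }\nu\ne\mu
\]
imply that $T=\xi^\mu$ at $\s$ and at every configuration reachable from $\s$ by updates.
\end{lemma}

\begin{proof}
Choose $\varrho<x'<x''<1/2$ with $\alpha<I(1-2x'')$. By Lemma \ref{unif}(1) for the radius $x''N$, at most $K$ indices $\nu$ have $d^i_\nu\le x'N$. Lemma \ref{unif}(2) with $x=\varrho$ then gives
\[
\xi^\mu_if_i(\s)\ge r^{d_\mu}\bigl(1-Kr^{C-1}-e^{-cN}\bigr)>0
\]
for large $C$. An update that changes $\s$ lowers $d_\mu$ by one and every other $d_\nu$ by at most one, so it preserves the conditions.
\end{proof}

For large loads the noise is Gaussian. To prove this we use the following theorem of Bentkus \cite{Ben}. Let $Y_\mu$ be independent centred vectors in $\mathbb R^n$ whose sum has invertible covariance matrix $\Lambda$. Then, on every convex Borel set, the law of the sum differs from $\mathcal N(0,\Lambda)$ by at most $C_0n^{1/4}\sum_\mu\E|\Lambda^{-1/2}Y_\mu|^3$, where $C_0$ is an absolute constant.

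Let $M=e^{\alpha N+O(1)}$, $v=M(\frac{1+r^2}2)^{N-1}$ and $g_i(\s)=v^{-1/2}\s_if_i(\s)$. For $0\le x\le1/2$,
\begin{equation}\label{snr}
r^{2xN}/v=e^{N(2\beta(1-2x)-\log\cosh2\beta-\alpha)+O(1)}\le e^{N(I_\beta(1-2x)-\alpha)+O(1)}.
\end{equation}

\begin{lemma}\label{gauss}
Let $I(\tanh2\beta)<\alpha<\log2$.
\begin{enumerate}
\item $\P(\min_{i\in J}g_i(\s)>-1)\to0$, uniformly in $\s$ and in sets $J$ of at least $N/2$ neurons.
\item There is $b>0$ with the following property. If $\gamma>0$ is fixed and $U$ is a deterministic set of at least $e^{\gamma N}$ configurations, then w.h.p.\ at least $N^{-b}|U|$ of them satisfy $\min_ig_i(\s)>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1/2)$ and $\s,\tau$ with $d(\s,\tau)\ge\theta N$. Factorising over the coordinates gives $\E g_i(\s)^2=1$ and
\[
\E g_i(\s)g_j(\s)=\kappa:=\frac{(1-r)^2}{2(1+r^2)}\in(0,\tfrac12)\qquad(i\ne j).
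\]
In the same way, $|\E g_i(\s)g_j(\tau)|\le r^{-2}(\frac{2r}{1+r^2})^{\theta N}\le e^{-cN}$ for all $i,j$. Let $\Gamma_i=\sqrt\kappa\,G_0+\sqrt{1-\kappa}\,G_i$ with independent standard normal $G_0,\dots,G_N$, and let $\Gamma'$ be an independent copy of $\Gamma$. We claim that for convex Borel sets $A\subset\mathbb R^{2N}$,
\begin{equation}\label{clt}
\bigl|\P\bigl((g(\s),g(\tau))\in A\bigr)-\P\bigl((\Gamma,\Gamma')\in A\bigr)\bigr|\le e^{-cN}.
\end{equation}

The solution $\delta\in(0,1/2)$ of $I(1-2\delta)=\alpha$ is less than $q_2$, so $I_\beta(1-2\delta)<\alpha$. An $x$ slightly below $\delta$ therefore satisfies $x<q_2$ and $I_\beta(1-2x)<\alpha<I(1-2x)$. In every coordinate of $(g(\s),g(\tau))$ delete the summands with $d^i_\mu\le xN$. By \eqref{ld}, this changes the vector with probability at most $e^{-cN}$. What remains is a sum of independent centred vectors $Y_\mu$, and $|Y_\mu|\le e^{-cN}$ by \eqref{snr}.

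The deleted part of a coordinate has variance $\P(\mathrm{Bin}(N-1,q_2)\le xN)\le e^{-cN}$. Hence the covariance matrix $\Lambda$ of $\sum Y_\mu$ is entrywise within $e^{-cN}$ of that of $(\Gamma,\Gamma')$, whose eigenvalues exceed $1/2$. By Pinsker's inequality, the two centred Gaussian laws are within $e^{-cN}$ in total variation. Since $\sum_\mu\E|\Lambda^{-1/2}Y_\mu|^2=2N$, the error in Bentkus' theorem is at most $e^{-cN}$ as well. This proves \eqref{clt}.

Conditioning on $G_0$ and using dominated convergence shows that $\P(\min_{i\in J}\Gamma_i>-1)\to0$. This gives (1). For (2), there is $b$ such that
\[
p_N:=\P(\min_i\Gamma_i>1)\ge\P\bigl(\sqrt\kappa\,G_0>1+2\sqrt{\log N}\bigr)\,\P\bigl(\min_{i\ge1}G_i>-2\sqrt{\log N}\bigr)\ge2N^{-b}.
\]
Choose $\theta$ with $h(\theta)<\gamma$. Then only an exponentially small fraction of the pairs in $U$ are at distance less than $\theta N$. By \eqref{clt}, the fraction of $\s\in U$ with $\min_ig_i(\s)>1$ has mean $p_N+O(e^{-cN})$ and variance $O(e^{-cN})$. Chebyshev's inequality gives (2).
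\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
Since $0<\varrho<1/2$, for fixed $C$ and $\nu\ne\mu$ we have
\begin{equation}\label{rival}
\P\bigl(d_\nu(\wt\xi^\mu)<R+C\bigr)=2^{-N}\sum_{l<R+C}\binom Nl=O(M_*^{-2}).
\end{equation}

(1) If $\alpha<I_\beta(1-2\varrho)$, then $M/M_*^2\to0$. The claim follows from \eqref{rival} and Lemma \ref{decode}.

Let $\alpha>I(1-2\varrho)$. By Lemma \ref{unif}(1) with a small radius, w.h.p.\ no pattern occurs more than $K$ times. Each configuration is then a successful input for at most $K$ indices. Given such patterns, the expected number of $\mu$ with $T(\wt\xi^\mu)=\xi^\mu$ is at most $K2^N/\binom NR=o(M)$. Exchangeability of the indices gives the claim.

Finally let $I_\beta(1-2\varrho)<\alpha\le I(1-2\varrho)$. Then $1-2\varrho>\tanh2\beta$, so $\alpha>I(\tanh2\beta)$. Condition on $\xi^1$ and $\wt\xi^1$, and form $g$ and $v$ from the other $M-1$ patterns. The first pattern contributes at most $r^{R-1}$ to $|f_i(\wt\xi^1)|$, and this is $o(\sqrt v)$ by \eqref{snr}. Retrieval thus requires $g_i(\wt\xi^1)>-1$ at all $N-R$ uncorrupted neurons. By Lemma \ref{gauss}(1) this has probability $o(1)$.

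(2) For $\beta\ge1$ we have $I_\beta>I/2$ on $(0,1]$, because $I(\tanh2)>0.6>\frac12\log2$. So if $M/M_*\to0$, Lemma \ref{decode} applies. Summing \eqref{rival} over all pairs proves retrieval.

Now let $M/M_*\to\infty$, and let $D$ be any map depending on the patterns. We only consider the first $M'=\min\{M,\lceil NM_*\rceil\}$ patterns, with spheres $S_\mu=S(\xi^\mu,R)$. W.h.p.\ these patterns are distinct, as $M'^2=o(2^N)$. By Lemma \ref{unif}(1), w.h.p.\ the number $n(\s)$ of these spheres containing $\s$ is at most $K$ for every $\s$. The value $D(\s)$ is correct for at most one of them. The conditional error probabilities $e_\mu$, given the patterns, therefore satisfy
\[
\sum_{\mu\le M'}e_\mu\ge\binom NR^{-1}\sum_\s(n(\s)-1)_+\ge\frac2KV,\qquad
V=\sum_{\mu<\nu\le M'}\binom NR^{-1}|S_\mu\cap S_\nu|.
\]
Each summand of $V$ lies in $[0,1]$ and has mean $M_*^{-2}$. It depends only on the coordinatewise product $\xi^\mu\xi^\nu$, so the summands are pairwise independent. Thus $\operatorname{Var}V\le\E V\to\infty$, and $V\to\infty$ in probability. The inputs are conditionally independent, so the conditional probability of retrieving all patterns is w.h.p.\ at most $e^{-2V/K}$.
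\end{proof}

\begin{proof}[Proof of Theorem \ref{worst}]
We treat both parts together. In part (1) let $\mathcal P=\{(1,\nu):\nu\ge2\}$ and $\varphi(\varrho)=I(1-4\varrho)$. In part (2) let $\mathcal P=\{(\mu,\nu):\mu<\nu\}$ and $\varphi(\varrho)=I(1-4\varrho)/2$.

Below the threshold, \eqref{ld} shows that w.h.p.\ $d(\xi^\mu,\xi^\nu)\ge2R+C$ for all pairs in $\mathcal P$. The triangle inequality and Lemma \ref{decode} give attractivity. Above the threshold there are three cases.

\emph{Case 1: $\varphi(\varrho)<\alpha<I_\beta(1-2\varrho)$.} Let $X$ count the pairs in $\mathcal P$ with $d(\xi^\mu,\xi^\nu)=2R-C$. These events are pairwise independent and $\E X\to\infty$, so w.h.p.\ $X\ge\E X/2$. For such a pair, obtain $\s$ from $\xi^\mu$ by flipping the first $R$ coordinates in which it differs from $\xi^\nu$. Then $d_\mu(\s)=R$ and $d_\nu(\s)=R-C$. The expected number of these pairs for which $B(\s,R)$ contains a third pattern is at most $Me^{-NI(1-2\varrho)}\E X=o(\E X)$. So w.h.p.\ some pair has no such third pattern. By Lemma \ref{decode}, updates from its $\s$ can only move towards $\xi^\nu$. Hence $\xi^\mu$ is defective.

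\emph{Case 2: $\alpha>\max\{I_\beta(1-2\varrho),I(\tanh2\beta)\}$.} Condition on $\xi^1$ and apply Lemma \ref{gauss}(2) to the other patterns, with $U=S(\xi^1,R)$. By \eqref{snr}, w.h.p.\ some $\s\in U$ has $\s_if_i(\s)\ge\sqrt v-r^{R-1}>0$ for all $i$. This $\s$ is a fixed point, so $\xi^1$ is defective.

\emph{Case 3: $I_\beta(1-2\varrho)<\alpha\le I(\tanh2\beta)$, or $\alpha=I_\beta(1-2\varrho)>\varphi(\varrho)$.} Choose $\varrho_0\in(0,\varrho]$ with $I_\beta(1-2\varrho_0)=\alpha$. Then $\alpha>\varphi(\varrho_0)$: in the first alternative $\alpha=I(1-2\varrho_0)$, and in the second $\varrho_0=\varrho$. So Case 1 applies to an error rate slightly below $\varrho_0$. A defective pattern stays defective when the radius is increased.
\end{proof}

We turn to the main result. Define
\[
Z(\s)=\sum_\mu r^{d_\mu},\qquad w_\mu=\frac{r^{d_\mu}}{Z(\s)},\qquad u_i=\sum_{\mu:\,\xi^\mu_i\ne\s_i}w_\mu.
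\]
If $\s^{(i)}$ is $\s$ with neuron $i$ flipped, direct computation gives
\begin{equation}\label{flip}
Z(\s^{(i)})-Z(\s)=-(1-r)\,\s_if_i(\s)=(r^{-1}-r)(u_i-q)\,Z(\s).
\end{equation}
So an update flips neuron $i$ exactly when $u_i>q$, and every flip increases $Z$.

Below the threshold, a spurious fixed point would have to be produced by a bounded number of patterns whose weighted disagreement with it is at most $q$ at every neuron. The next lemma shows that this constraint costs entropy at least $\log2$ per neuron. That is what a union bound over the $2^N$ configurations requires.

\begin{lemma}\label{entropy}
Let $\beta\ge1$ and $a_1,\dots,a_k\in\{1,r,r^2,\dots\}$ with $W=\sum_\mu a_\mu\ge1/q$. Let $X$ be a random vector in $\{0,1\}^k$ whose coordinates have a common mean, and suppose that $\sum_\mu a_\mu X_\mu\le qW$ almost surely. Then
\[
H(X)\le k\,h(q)-\log2.
\]
\end{lemma}

\begin{proof}
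Let $\pi$ be the law of $X$, let $p$ be the common mean, and let $Q$ be the product of $k$ Bernoulli$(q)$ laws. Put $L(x)=\sum_\mu a_\mu x_\mu$, $t=qW\ge1$ and $\lambda=2\beta k/W$. Since $\log\frac{1-q}q=2\beta$ and $\E_\pi L=pW$, Jensen's inequality gives
\[
kh(q)-H(X)=\E_\pi\log\frac\pi Q+2\beta k(q-p)=\E_\pi\Bigl[\log\frac\pi Q+\lambda(t-L)\Bigr]\ge-\log G,
\]
where $G=\E_Q[e^{-\lambda(t-L)};\,L\le t]$. We assume $G>1/2$ and derive a contradiction. Note that $r\le e^{-2}<0.1354$ and $q<0.12$.

Let $k_j$ be the number of weights equal to $r^j$. Set $m_j=k_jr^j/W$ and $z_j=kr^j/W$. Then
\begin{equation}\label{mass}
\sum_{j\ge0}m_j=1,\qquad\sum_{l\ge j}m_l\le z_j,\qquad m_j\le qk_jr^j.
\end{equation}
Every atom of $\mathrm{Bin}(n,q)$ has mass at most $(2enq(1-q))^{-1/2}$; see \cite[Remark 2]{BCV}. If $k_j\ge1$, condition on all coordinates whose weight is not $r^j$ and sum a geometric series. As $\lambda r^j\ge2z_j$, this gives
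\[
G\le\bigl(2ek_jq(1-q)\bigr)^{-1/2}(1-e^{-2z_j})^{-1}.
\]
Since $G>1/2$ and $2/(e(1-q))<0.84$, we obtain for all $j$
\begin{equation}\label{class}
qk_j<\frac{0.84}{(1-e^{-2z_j})^{2}},\qquad m_j<\frac{0.84\,e^{-2j}}{(1-e^{-2z_j})^{2}}.
\end{equation}

We first show that $m_0\ge1/2$. Otherwise $z_1\ge\sum_{j\ge1}m_j>1/2$. If $z_2\le1/5$, then \eqref{mass} and \eqref{class} give
\[
\sum_{j\ge1}m_j\le\frac{0.84\,e^{-2}}{(1-e^{-1})^2}+\frac15<0.29+0.2<\frac12.
\]
If $z_2>1/5$, then $z_1>e^2/5$. We treat separately $j=1$, the $j\ge2$ with $z_j>1/5$, and the $j$ with $z_j\le1/5$. This gives
\[
\sum_{j\ge1}m_j\le\frac{0.84\,e^{-2}}{(1-e^{-2e^2/5})^2}+\frac{0.84\,e^{-4}}{(1-e^{-2})(1-e^{-2/5})^2}+\frac15<0.13+0.165+0.2<\frac12.
\]
Both conclusions are contradictions, so $m_0\ge1/2$.

Now put $n=k_0$, $u=nr=nq(1+r)$ and $s=e^{-\lambda}=r^{z_0}$. Since $z_0\ge1$, \eqref{mass} and \eqref{class} yield
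\[
s\le r,\qquad\tfrac12\le m_0\le u<1.28.
\]
Let $b_l=\P(\mathrm{Bin}(n,q)=l)$, and let $L'$ be the part of $L$ coming from the weights less than $1$. Then $\E_QL'=t(1-m_0)\le t/2$ and
\[
G=\E_Q\psi(L'),\qquad\psi(y)=\sum_{0\le l\le t-y}b_l\,s^{t-y-l}.
\]
Put $A=b_1+sb_0=b_0(u+s)$. For $l\ge1$ we have $b_{l+1}\le ub_l/2\le(1-s)b_l$, so $b_l\le(1-s)A$ for $l\ge2$. By induction, $\sum_{l\le a}b_ls^{a-l}\le A$ for all integers $a\ge1$. Hence $\psi\le A$ on $[0,t-1]$. On $(t-1,t]$ we have $\psi(y)=b_0s^{t-y}$, a convex function with boundary values $sb_0\le A$ and $b_0$. For $y>t$ it vanishes. Consequently $\psi(y)\le A+(b_0-A)_+\,y/t$ for all $y\ge0$, and
\[
G\le\max\Bigl\{A,\frac{A+b_0}2\Bigr\}=\frac{b_0}2\max\{2(u+s),\,1+u+s\}.
\]
Now $1/b_0=(1+r)^n\ge1+u+u(u-r)/2$. So $G\le1/2$ follows once we show
\[
1-u+\frac{u(u-r)}2\ge2s\qquad\text{and}\qquad\frac{u(u-r)}2\ge s.
\]
The left side of the first inequality is at least $1-(1+r/2)^2/2>0.4>2s$. For the second, if $u\ge0.6$, then $u(u-r)/2>0.139>s$. If $u<0.6$, then $z_0=z_1/r\ge(1-m_0)/r>2$. In that case $s\le r^2<0.02$, while $u\ge1/2$ gives $u(u-r)/2>0.09$. This contradicts $G>1/2$.
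\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
The \emph{type} of distinct indices $\mu_1,\dots,\mu_k$ at $\s$ is the empirical law of the $N$ vectors
\[
\bigl(1\{\xi_i^{\mu_1}\ne\s_i\},\dots,1\{\xi_i^{\mu_k}\ne\s_i\}\bigr)\in\{0,1\}^k,\qquad i=1,\dots,N.
\]
For fixed $k$ there are at most $(N+1)^{2^k}$ types. For given $\s$ and given indices, a type $\pi$ has probability
\begin{equation}\label{type}
\exp\bigl(N(H(\pi)-k\log2)+O(\log N)\bigr),
\end{equation}
uniformly in $\pi$; see \cite[Section 2.1.1]{DZ}.

(1) Define $\gamma>0$ by $\alpha=\log2-h(q)-2\gamma$. Choose $\eps>0$ so small that $\alpha<I(1-2q-4\eps)$, $q+2\eps<1/2$, and Lemma \ref{unif}(3) applies. For a suitable $K$, the following hold w.h.p.\ for every $\s$.
\begin{enumerate}
\item[(a)] $B(\s,(q+2\eps)N)$ contains at most $K$ patterns.
\item[(b)] The other patterns contribute at most $e^{-cN}r^{(q+\eps)N}$ to $Z(\s)$.
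\item[(c)] The type $\pi$ at $\s$ of any $k$ distinct indices, $1\le k\le K$, satisfies $H(\pi)\ge kh(q)-\log2+\gamma$.
\end{enumerate}
Indeed, (a) and (b) come from Lemma \ref{unif}. By \eqref{type}, (c) fails for a given $k$ with probability at most
\[
2^NM^ke^{N(kh(q)-\log2+\gamma-k\log2)+o(N)}\le e^{-(2k-1)\gamma N+o(N)}.
\]

Let $d_*(\s)=\min_\mu d_\mu(\s)$. We claim that there is $c_1>0$ such that, for large $N$ and all patterns satisfying (a)--(c),
\begin{equation}\label{drift}
\#\{i:u_i\ge q+c_1\}\ge c_1\,d_*(\s)\qquad\text{for every }\s.
\end{equation}

Suppose not. Then for $n=1,2,\dots$ there are $N=N_n\to\infty$, patterns satisfying (a)--(c), and a configuration $\s$ with
\begin{equation}\label{bad}
\#\{i:u_i\ge q+1/n\}<d_*/n.
\end{equation}
It follows that
\[
d_*\le\sum_\mu w_\mu d_\mu=\sum_iu_i\le(q+2/n)N.
\]
For large $n$ we thus have $Z(\s)\ge r^{(q+\eps)N}$. By (b), the patterns outside the ball in (a) have total weight $o(1)$. Pass to a subsequence and relabel the patterns inside the ball, so that their number is constant, $d_\mu-d_*$ equals a constant $j_\mu$ for $\mu\le k$, and $d_\mu-d_*\to\infty$ for the rest of them. Here $1\le k\le K$ and $\min_\mu j_\mu=0$. With $a_\mu=r^{j_\mu}$ and $W=\sum_{\mu\le k}a_\mu$ we get $w_\mu\to a_\mu/W$ for $\mu\le k$. We may also assume that the type of $1,\dots,k$ at $\s$ converges to a law $\pi$.

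If $W<1/q$, the weight of a nearest pattern converges to $1/W>q$. All $d_*$ neurons at which it differs from $\s$ then eventually have $u_i\ge q+1/n$, contrary to \eqref{bad}. So $W\ge1/q$.

If $\pi(x)>0$ for some $x$ with $\sum_\mu a_\mu x_\mu>qW$, then a fixed positive fraction of the neurons eventually have $u_i\ge q+1/n$. This is again contrary to \eqref{bad}. Finally, the coordinates have a common mean under $\pi$, because $d_1,\dots,d_k$ differ by bounded amounts. Lemma \ref{entropy} now gives $H(\pi)\le kh(q)-\log2$. This contradicts (c) and the continuity of $H$, and \eqref{drift} is proved.

By \eqref{flip} and \eqref{drift}, no $\s$ with $d_*(\s)\ge1$ is a fixed point. For the convergence time, (a) and (b) give $r^{d_*}\le Z\le K+1$. Hence $\Phi=1+\log((K+1)/Z)$ is at least $1$, and $\Phi\le C_1d_*$ whenever $d_*\ge1$, for a constant $C_1$. No update increases $\Phi$. If $d_*\ge1$, a uniformly chosen update lowers $\Phi$ in expectation by at least
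\[
\frac{c_1d_*}N\log\bigl(1+c_1(r^{-1}-r)\bigr)\ge\frac{c\,\Phi}N.
\]
Let $\tau$ be the first time a pattern is reached, and let $\Phi_t$ be the value of $\Phi$ after $t$ updates. Then
\[
\P(\tau>t)\le\E[\Phi_t;\,\tau>t]\le C_1N(1-c/N)^t,
\]
which proves (1).

(2) If $\alpha>I(\tanh2\beta)$, apply Lemma \ref{gauss}(2) with $U=\{-1,+1\}^N$. It yields w.h.p.\ at least $N^{-b}2^N$ fixed points, of which at most $M$ are patterns.

It remains to treat $I(\tanh\beta)<\alpha\le I(\tanh2\beta)$. Then $\alpha=\log2-h(\delta)=I_\beta(1-2\delta)$ for some $\delta\in[q_2,q)$. Fix $q'\in(\delta,q)$ and $0<\eta<I(1/2)/2$. Let $\pi$ be the product of $k$ Bernoulli$(\delta)$ laws, conditioned on having at most $q'k$ ones. The excluded event has probability $\eps_k\in(0,e^{-ck}]$. The chain rule for entropy gives
\[
kh(\delta)\le h(\eps_k)+H(\pi)+\eps_kk\log2.
\]
We can therefore fix $k\ge1/q'$ with $H(\pi)\ge kh(\delta)-\eta$. The coordinates have a common mean $p$ under $\pi$, and the conditioning makes $0<p<\delta$. Choose $p'\in(p,\delta)$.

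Let $\pi_N$ be the type in which each $x\ne0$ occurs $\lfloor N\pi(x)\rfloor$ times and the zero vector fills the remaining places. It is invariant under permutations of the $k$ coordinates. So $k$ patterns of this type at $\s$ all have the same distance $\ell$ from $\s$, with $pN-2^k\le\ell\le pN$. Let $E_\s$ be the event that $B(\s,p'N+1)$ contains exactly $k$ patterns and that they have type $\pi_N$ at $\s$.

Since $\alpha<I_\beta(1-2p)$, Lemma \ref{unif}(2) applies with $x=p$ and $x'=p'$. Suppose that its conclusion and $E_\s$ hold. At neuron $i$, some number $l_i\le q'k$ of the $k$ patterns disagree with $\s$. Using $1+1/r=1/q$, we get
\[
\s_if_i(\s)\ge(k-l_i)r^\ell-l_ir^{\ell-1}-e^{-cN}r^{pN}\ge r^\ell\bigl(k(1-q'/q)-e^{-cN}\bigr)>0.
\]
Thus $\s$ is a fixed point. It is spurious because $d_*(\s)=\ell>0$.

We now count these configurations. Let $P_N$ be the probability that $k$ given patterns have type $\pi_N$ at $\s$. By \eqref{ld}, $M\,\P(d_\mu\le p'N+1)\to0$. Together with \eqref{type} this gives
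\[
P:=\P(E_\s)=(1+o(1))\binom MkP_N=e^{N(H(\pi)-kh(\delta))+o(N)}\ge e^{-2\eta N}.
\]
If $d(\s,\s')\ge N/4$, the two balls are disjoint, since $p'<q<0.12$. The two events then involve disjoint sets of $k$ indices, so
\[
\P(E_\s\cap E_{\s'})\le\binom Mk^2P_N^2=(1+o(1))P^2.
\]
The remaining pairs form a fraction at most $e^{-NI(1/2)}=o(P)$ of all pairs, and for them we use $\P(E_\s\cap E_{\s'})\le P$. The number of $\s$ for which $E_\s$ occurs therefore has mean $2^NP$ and variance $o(4^NP^2)$. W.h.p.\ it is at least $2^{N-1}e^{-2\eta N}$. As $\eta$ can be taken arbitrarily small, (2) follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AABS} L.~Albanese, A.~Alessandrelli, A.~Barra, and P.~Sollich.
Yet another exponential Hopfield model. arXiv:2509.06905, 2025.

\bibitem{AGS} D.~J. Amit, H.~Gutfreund, and H.~Sompolinsky.
Spin-glass models of neural networks. \emph{Phys. Rev. A}, 32:1007--1018, 1985.

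\bibitem{BCV} J.-B. Baillon, R.~Cominetti, and J.~Vaisman.
A sharp uniform bound for the distribution of sums of Bernoulli trials. \emph{Combin. Probab. Comput.}, 25:352--361, 2016. arXiv:0806.2350.

\bibitem{BF} A.~Barg and G.~D. Forney.
Random codes: minimum distances and error exponents. \emph{IEEE Trans. Inform. Theory}, 48:2568--2573, 2002.

\bibitem{Ben} V.~Bentkus.
A Lyapunov-type bound in $\mathbb R^d$. \emph{Teor. Veroyatn. Primen.}, 49:400--410, 2004.

\bibitem{CZKP} H.~T. Chaudhry, J.~A. Zavatone-Veth, D.~Krotov, and C.~Pehlevan.
Long sequence Hopfield memory. arXiv:2306.04532, 2023.

\bibitem{CG} T.-D. Chiueh and R.~M. Goodman.
Recurrent correlation associative memories. \emph{IEEE Trans. Neural Networks}, 2:275--284, 1991.

\bibitem{Chou} P.~A. Chou.
The capacity of the Kanerva associative memory is exponential. In \emph{Neural Information Processing Systems}, 1987.

\bibitem{DZ} A.~Dembo and O.~Zeitouni.
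\emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem{DHLUV} M.~Demircigil, J.~Heusel, M.~L\"owe, S.~Upgang, and F.~Vermet.
On a model of associative memory with huge storage capacity. \emph{J. Stat. Phys.}, 168:288--299, 2017. arXiv:1702.01929.

\bibitem{Gai} M.~Gaikwad.
Algorithmic analysis of dense associative memory: finite-size guarantees and adversarial robustness. arXiv:2604.12811, 2026.

\bibitem{Hop} J.~J. Hopfield.
Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 79:2554--2558, 1982.

\bibitem{KH} D.~Krotov and J.~J. Hopfield.
Dense associative memory for pattern recognition. In \emph{Advances in Neural Information Processing Systems 29}, pages 1172--1180, 2016.

\bibitem{LM} C.~Lucibello and M.~M\'ezard.
Exponential capacity of dense associative memories. \emph{Phys. Rev. Lett.}, 132:077301, 2024.

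\bibitem{MPRV} R.~J. McEliece, E.~C. Posner, E.~R. Rodemich, and S.~S. Venkatesh.
The capacity of the Hopfield associative memory. \emph{IEEE Trans. Inform. Theory}, 33:461--482, 1987.

\bibitem{New} C.~M. Newman.
Memory capacity in neural network models: rigorous lower bounds. \emph{Neural Networks}, 1:223--238, 1988.

\bibitem{Ram} H.~Ramsauer et al.
Hopfield networks is all you need. arXiv:2008.02217, 2020.

\end{thebibliography}

\end{document}
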